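# On learning lazy parametric-output HMMs in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an HMM with Gaussian outputs of arbitrary means and covariances can be learned in polynomial time from a single trajectory, provided every hidden state repeats with probability at least a constant $p>1/2$. The running time is polynomial in the number of states, the dimension, the inverse stationary probabilities, the mixing time, and a condition number $\Gamma$ of the outputs. The error decays at the parametric rate. Constant pairwise separation of the outputs makes $\Gamma$ polynomial, although fitting the stationary mixture may then need superpolynomially many samples. The main tool is a signed combination of lagged statistics that behaves, in expectation, as if the hidden chain had stopped. We also prove two lower bounds. For every choice of outputs, a power of $\Gamma$ samples is necessary even when the outputs are known. For every $p<1/2$, no polynomial bound holds.

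## 1 Introduction

A parametric-output Hidden Markov Model (HMM) has $n$ hidden states, each emitting from a distribution in a given family. Kontorovich, Nadler and Weiss (2013) proposed to learn such a model by fitting a mixture to its stationary output distribution and then solving a convex program for the transitions. They identified the mixture as the main difficulty. Since mixture learners take time at least exponential in $n$ (Moitra and Valiant, 2010), their work left polynomial learnability open.

Later results showed that the mixture step cannot be made polynomial in general. Recovering an equally weighted mixture of unit Gaussians with constant separation can require $n^{\omega(1)}$ samples (Regev and Vijayaraghavan, 2017). With unknown covariances in dimension $d$, the problem is cryptographically hard (Bruna et al., 2021). Even for equal weights, it has a $d^{\Omega(\log n)}$ statistical query lower bound (Diakonikolas et al., 2025).

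In this paper we show that the HMM can be much easier than its mixture. Call the hidden chain *lazy* if every state repeats with probability at least a constant $p>1/2$. For example, any Markov jump process sampled sufficiently often is lazy. The chain need not be reversible, sparse or generic.

**Main results.** Our starting point is that a lazy chain can be *frozen*. From an ordinary trajectory, at polynomial cost, one can estimate the mean of any bounded function of logarithmically many independent outputs of the same hidden state (Theorem 1). This requires no knowledge of the transitions beyond $p$. We then prove the following.

1. Lazy Gaussian HMMs with arbitrary covariances are learnable in polynomial time, with error of order $T^{-1/2}$ from $T$ observations (Theorem 2). The bound involves an output condition number $\Gamma$. It is polynomial whenever the effective observation matrix of Kontorovich et al. is polynomially conditioned, and also whenever the outputs have constant pairwise total variation distance.
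2. For arbitrary outputs with bounded covariance, constant separation of the means suffices to recover the means and transitions in polynomial time (Theorem 3).
3. For every fixed tuple of outputs, $\Gamma$ determines the worst-case sample complexity over lazy chains, up to a polynomial (Theorem 4). Thus learning an entire lazy Gaussian HMM is only polynomially more expensive than estimating its transitions with known outputs and unlimited computation.
4. The constant $1/2$ is sharp. For every $p<1/2$ there are planar Gaussian outputs that require $2^{\Omega(n)}$ samples. For the same outputs, time $2^{O(\sqrt n)}$ suffices above the threshold (Theorem 5).

**Related work.** Spectral algorithms (Mossel and Roch, 2006; Hsu et al., 2009; Anandkumar et al., 2012) are polynomial in the condition numbers of features chosen in advance. Using the output itself as the feature requires linearly independent means, and hence $n\le d$. Guarantees with more states than output symbols have been obtained under random or smoothed parameters (Sharan et al., 2017; Bhaskara et al., 2019).

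On the statistical side, distinct outputs and an ergodic, invertible transition matrix imply identifiability (Alexandrovich et al., 2016). Abraham et al. (2023) give sharp rates for two states. Pham et al. (2026) analyze the global likelihood maximizer for Gaussian HMMs with a common known covariance, with separation exponents that grow with the number of nearby means. Polynomial-time algorithms for Gaussian location mixtures appear in Liu and Li (2022), Diakonikolas and Kane (2025), and Tuan and Hiep (2026). We know of no earlier polynomial-time guarantee for HMMs with arbitrary, pairwise separated Gaussian outputs.

Several ingredients of our algorithm come from other work. The recursive projection in Lemma 5 is due to Liu and Li (2022) and Diakonikolas and Kane (2025). Gatmiry et al. (2025) carry warm starts through decreasing noise levels. Our filters use Scheffé sets (Devroye and Lugosi, 2001), and the final diagonalization goes back to Chang (1996). Vandermeulen and Scott (2019) study the value of repeated draws from one mixture component. Simulating an unavailable operation by a signed combination of available ones is familiar from quantum error cancellation (Temme et al., 2017).

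**Paper outline.** Section 2 defines the problem and Section 3 describes the algorithm. Section 4 states the guarantees and lower bounds, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2 Problem Setup

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum. For densities, $\mathrm{TV}(f,f')=\frac12\|f-f'\|_1$, and $f^{\otimes r}$ is the density of $r$ independent draws from $f$.

**Hidden Markov Model.** The hidden chain $(X_t)$ on $[n]=\{1,\dots,n\}$ has column-stochastic transition matrix
$$A_{ij}=P(X_{t+1}=i\mid X_t=j)$$
and an arbitrary initial distribution. Given the chain, the outputs $Y_t$ are independent with densities $f_{X_t}$. For a function $h$ of $r$ outputs, put
$$\mathbb E_i h=\int h\,f_i^{\otimes r}.$$
Functions may use independent internal randomness, which is included in all expectations. In the Gaussian case, $f_i=\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^d$.

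**The HMM Learning Problem.** From one sequence $Y_0,\dots,Y_{T-1}$ we wish to find $n$ and, up to a common relabeling of the states, estimates satisfying
$$\max_{i,j}|\hat A_{ij}-A_{ij}|\le\epsilon,\qquad \max_i\mathrm{TV}(\hat f_i,f_i)\le\epsilon. \tag{1}$$
Running times refer to real arithmetic, with elementary functions, standard linear algebra, and uniform and Gaussian random draws.

## 3 Learning Lazy HMMs

### 3.1 A Freezing Approach

Two outputs at lag $\ell\ge1$ are linked by $A^\ell$. Two independent outputs of the same state would be linked by $A^0=I$, but no such pair is available. However, if every $A_{ii}\ge p>1/2$, then
$$I=\sum_{k\ge0}\frac Ap\Big(I-\frac Ap\Big)^k, \tag{2}$$
and the right side contains only positive powers of $A$.

Using (2) in each of $r$ consecutive gaps and truncating gives statistics
$$h_t^\pm=\sum_{\ell}c_\ell\,h\big(Y_{t\pm\ell_1},Y_{t\pm(\ell_1+\ell_2)},\dots,Y_{t\pm(\ell_1+\dots+\ell_r)}\big) \tag{3}$$
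whose conditional means given $X_t=i$ are close to $\mathbb E_i h$. Averaging $h_t^+$ over time estimates $\sum_i\pi_i\mathbb E_i h$, where $\pi$ is the stationary distribution. We call such an estimate a *query*.

To measure how well repeated outputs distinguish the states, define
$$\sigma_r=\min_{\|c\|_\infty=1}\Big\|\sum_i c_if_i^{\otimes r}\Big\|_1\le1,\qquad \Gamma=\min_{r\ge1}\frac{2^r}{\sigma_r}. \tag{4}$$

**Assumptions.**

(1a) The chain has a stationary distribution $\pi$ with all $\pi_i\ge a_0>0$.

(1b) For some $G<\infty$ and $\psi\in[0,1)$, we have $\|A^tP_0-\pi\|_1\le2G\psi^t$ for all $t$ and all distributions $P_0$. We put $g_\psi=2G/(1-\psi)$.

(1c) The output distributions are distinct.

(1d) All $A_{ii}\ge p$, for a known constant $p\in(1/2,1)$.

**Remarks.** Assumptions (1a)–(1c) are those of Kontorovich et al. (2013). Their error bounds also involve the smallest singular value of the effective observation matrix
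$$F_{kj}=\int\frac{\pi_kf_k}{\sum_l\pi_lf_l}\,f_j.$$
Since $\|Fc\|_1\le\|\sum_jc_jf_j\|_1$, we have
$$\Gamma\le 2/\sigma_{\min}(F). \tag{5}$$

Pairwise separation also suffices. If $\mathrm{TV}(f_i,f_j)\ge\Delta$ for all $i\ne j$, then
$$\Gamma\le4(6n)^{2/\Delta^2}. \tag{6}$$
To see this, let $|c_i|=\|c\|_\infty=1$. Consider the event that, for every $j\ne i$, the frequency of $\{f_i>f_j\}$ among $r$ draws is within $\Delta/2$ of its probability under $f_i$. By Hoeffding's inequality, this event has probability at least $1-2ne^{-r\Delta^2/2}$ under $f_i$ and at most $e^{-r\Delta^2/2}$ under every other state. Hence $\sigma_r\ge1-3ne^{-r\Delta^2/2}$. Now take $r=\lceil2\Delta^{-2}\ln(6n)\rceil$.

### 3.2 Locating the output distributions

A list of Gaussians is an *$s$-cover* if every $f_i$ is within total variation distance $s$ of a member. The first step finds a $\gamma$-cover with at most $n$ members, for a small absolute constant $\gamma$.

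We add so much Gaussian noise to the outputs that one Gaussian covers them all, and then lower the noise gradually. At each level, a test on frozen outputs suppresses the states far from a given candidate. We compute compressed moments of the parameters of the remaining states, and random exponential reweighting turns these moments into more accurate candidates. After pruning, the new list is a cover at the next noise level. This step needs no separation.

### 3.3 Learning the parameters

The second step uses the same tests and compressed moments to build a vector function $\varphi$ of frozen outputs for which
$$\Phi=(\mathbb E_1\varphi,\dots,\mathbb E_n\varphi)$$
has well-conditioned columns.

The third step applies (3) to $\varphi$. For the stationary process, let $\Phi_\pm$ have columns $\mathbb E[\varphi_t^\pm\mid X_t=i]$. Put $\Pi=\operatorname{diag}(\pi)$, and $D_h=\operatorname{diag}(\mathbb E_ih)$ for a function $h$ of one output. The Markov property gives the exact identities
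$$
\begin{aligned}
W[h]&:=\mathbb E\big[h(Y_t)\,\varphi_t^+(\varphi_t^-)^\top\big]=\Phi_+D_h\Pi\Phi_-^\top,\\
W_0&:=W[1]=\Phi_+\Pi\Phi_-^\top,\\
W_1&:=\mathbb E\big[\varphi_{t+1}^+(\varphi_t^-)^\top\big]=\Phi_+A\Pi\Phi_-^\top.
\end{aligned} \tag{7}
$$
A diagonalization then recovers the parameters. Because (7) is exact, the truncation in (3) does not bias the final estimates.

## 4 Error Analysis

**Freezing the chain.** The first theorem holds for any output distributions.

**Theorem 1.** *Assume (1a) and (1d). For $r\ge1$ and $\eta\in(0,1)$ there are an integer $L=O_p(r+\ln(1/\eta))$ and coefficients $c_\ell$, indexed by $r$-tuples of positive integers with sum at most $L$, with the following properties. They depend only on $(p,r,\eta)$, are computable in time $2^{O(L)}$, and satisfy $\sum_\ell|c_\ell|\le6^L$. For the stationary HMM, every $|h|\le1$ and every state $i$,*
$$\big|\mathbb E[h_t^\pm\mid X_t=i]-\mathbb E_ih\big|\le\eta.$$

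**Polynomial learnability.** The next theorem is our main result.

**Theorem 2 (Gaussian outputs).** *For every $p\in(1/2,1)$ there are a constant $C$ and an algorithm with the following guarantee. Suppose a Gaussian HMM satisfies (1a)–(1d), with $|\mu_i|^2\le R$ and $R^{-1}I\preceq\Sigma_i\preceq RI$. The algorithm is given $\epsilon\in(0,1)$ and an integer*
$$N\ge\max\{2,\ d,\ 1/a_0,\ g_\psi,\ \ln R,\ \Gamma\}.$$
*It uses $N^C\epsilon^{-2}$ consecutive observations and $N^C\epsilon^{-2}$ time at most. With probability at least $1-1/N$, it returns $n$ and Gaussian estimates satisfying (1).*

By (5), this is polynomial learnability under the nondegeneracy condition of Kontorovich et al., with no mixture-learning oracle. By (6), constant pairwise separation can replace that condition. The states may outnumber the dimension, share their means, or have exponentially ill-conditioned covariances.

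**Theorem 3 (Outputs with bounded covariance).** *Assume (1a), (1b) and (1d). Let the outputs be arbitrary distributions on $\mathbb R^d$ with covariances at most $I$. Suppose their means satisfy $|\mu_i|^2\le R$ and $|\mu_i-\mu_j|\ge\Delta$ for $i\neq j$, where $R\ge1\ge\Delta>0$. Given $\Delta$ and an integer $N\ge\max\{2,d,1/a_0,g_\psi,\ln R,1/\epsilon\}$, one can find $n$, the entries of $A$ and the means, to accuracy $\epsilon$, with probability at least $1-1/N$. The time and sample size are at most $N^{C(p,\Delta)}$.*

This applies to any family parametrized by the mean of a statistic with bounded covariance, such as products of Bernoulli variables or of Poisson variables with bounded rates.

**Necessity of the condition number.** The next statement holds for each tuple of outputs separately, in any family.

**Theorem 4.** *Fix $p\in(1/2,1)$ and distinct distributions $f_1,\dots,f_n$, with $n\ge2$, that are known to the estimator.*

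*(a) Under (1a), (1b) and (1d), the entries of $A$ can be estimated to accuracy $\epsilon$, with probability at least $2/3$, from $\max\{\Gamma,1/a_0,g_\psi,1/\epsilon\}^{C(p)}$ observations.*

*(b) There are two chains satisfying these assumptions, with $a_0=1/(2n)$ and $g_\psi=2/(1-p)$, such that any estimator with entrywise error below $(1-p)/(6n)$, with probability at least $2/3$ under both, needs*
$$T\ge\tfrac19\,\Gamma^{\frac12\log_2(1/p)}.$$

**Sharpness of the threshold.**

**Theorem 5.** *Fix $p\in(0,1/2)$ and put $\kappa=(1/2-p)/2$. For all large even $n$ there are unit-covariance Gaussians $f_1,\dots,f_n$ on $\mathbb R^2$, with $|\mu_i|^2\le n$ and*
$$\Gamma\le e^{O_p(\sqrt n)},$$
*and two chains with uniform stationary distribution, $g_\psi=4/\kappa$ and all $A_{ii}\ge p$, such that the following holds. Even with the outputs known, any estimator of $A$ with entrywise error below $\kappa/(4n)$, with probability at least $2/3$ under both, needs $T\ge2^{\kappa n}/3$.*

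Thus Theorem 2 is true for every $p>1/2$ and false for every $p<1/2$.

## 5 Discussion

The exponents in Theorems 2 and 3 are large and have not been optimized, and we report no simulations. Theorem 4 matches the upper bound only up to a polynomial. The endpoint $p=1/2$ remains open. We also do not know whether constant pairwise separation suffices below $1/2$, since neighboring means in Theorem 5 are at distance of order $n^{-1/2}$.

## 6 Appendix

Throughout, "poly" means $N^{O(1)}$. Constants may depend on $p$, and in Theorem 3 also on $\Delta$. Note that $n\le1/a_0\le N$. Our algorithms have polynomially many randomized steps, each with failure probability at most a prescribed $1/\mathrm{poly}$. After a union bound, we work on the event that none fails.

### 6.1 Proof of Theorem 1: Freezing the chain

Fix $h$ and $x_0=i$. For $n\times n$ matrices $M_1,\dots,M_r$, let
$$\Lambda(M_1,\dots,M_r)=\sum_{x_1,\dots,x_r}\ \prod_{j=1}^r(M_j)_{x_jx_{j-1}}\int h\;f_{x_1}\otimes\dots\otimes f_{x_r}.$$
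This form is multilinear and bounded in absolute value by $\prod_j\|M_j\|_1$. We have $\Lambda(I,\dots,I)=\mathbb E_ih$. For positive lags,
$$\Lambda(A^{\ell_1},\dots,A^{\ell_r})=\mathbb E\big[h(Y_{t+\ell_1},\dots,Y_{t+\ell_1+\dots+\ell_r})\mid X_t=i\big].$$

By (1d), all entries of $I-A/p$ are nonpositive. Its columns sum to $1-1/p$, so
$$\|I-A/p\|_1=\varrho:=(1-p)/p<1.$$
Let $Q_k(x)=(x/p)(1-x/p)^k$. Then $\|Q_k(A)\|_1\le2\varrho^k$, and $\sum_kQ_k(A)=I$ by telescoping. Therefore
$$\mathbb E_ih=\sum_{k_1,\dots,k_r\ge0}\Lambda\big(Q_{k_1}(A),\dots,Q_{k_r}(A)\big).$$
The terms with $k_1+\dots+k_r>K$ contribute at most
$$\varrho^{K/2}\Big(\frac2{1-\sqrt\varrho}\Big)^r,$$
which is at most $\eta$ for some $K=O_p(r+\ln(1/\eta))$.

Put $L=K+r$ and define the coefficients by
$$\sum_\ell c_\ell\, x_1^{\ell_1}\cdots x_r^{\ell_r}=\sum_{k_1+\dots+k_r\le K}\ \prod_jQ_{k_j}(x_j).$$
Every exponent is positive, and the total degree is at most $L$. There are at most $2^L$ products on the right, each with absolute coefficient sum at most $2^r3^K\le3^L$. This proves the claims for $h^+$.

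The time reversal of the stationary HMM has the same outputs and transition matrix $\Pi A^\top\Pi^{-1}$. This matrix has the same diagonal as $A$, so the argument also covers $h^-$. ∎

### 6.2 Preliminaries I: Queries

**Lemma 1.** *Let $H$ be a function of $L$ consecutive outputs, with $|H|\le B$. From any initial distribution, its average over $T'$ consecutive windows estimates its stationary mean with mean squared error at most $8B^2(L+g_\psi)/T'$.*

*Proof.* Let $H_t$ be the value on the window starting at $t$, minus the stationary mean. Always $|H_tH_{t'}|\le4B^2$. For $t'\ge t+L$, condition on everything up to time $t+L-1$. Assumption (1b) gives $|\mathbb E H_tH_{t'}|\le4B^2G\psi^{t'-t-L+1}$. Sum over $t$ and $t'$. ∎

Theorem 1 and Lemma 1 give the following. *If $h$ is a function of $O(\log N)$ outputs, is bounded by poly, and is computable in poly time, then $\sum_i\pi_i\mathbb E_ih$ can be estimated to any prescribed accuracy $1/\mathrm{poly}$, with poly time and observations.*

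Each query uses a fresh segment of the trajectory. Queries may be chosen adaptively, because Lemma 1 holds from any initial distribution.

**Lemma 2.** *Let $N\ge1/\epsilon$. Suppose $\varphi$ is an $\mathbb R^n$-valued function of $O(\log N)$ outputs, bounded by poly, and $\Phi$ is entrywise within $\delta=1/(100N^2)$ of $I$. Then the entries of $A$ can be estimated to accuracy $\epsilon$ using poly observations and poly evaluations of $\varphi$.*

*Proof.* By Theorem 1, we can make $\Phi_\pm$ entrywise within $2\delta$ of $I$. The entries of each of $\Pi$ and $A\Pi$ are nonnegative and sum to one. By (7), $W_0$ and $W_1$ are therefore entrywise within $5\delta$ of $\Pi$ and $A\Pi$. Estimate them to accuracy $\delta$ by Lemma 1, and return $(\hat W_1)_{ij}/(\hat W_0)_{jj}$. Since $\pi_j\ge1/N$, the error is at most $1/N$. ∎

### 6.3 Preliminaries II: Local moments

For Gaussians $q=\mathcal N(\mu_q,\Sigma_q)$ and $f=\mathcal N(\mu,\Sigma)$, define the local coordinates
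$$\tau_q(f)=\Big(\Sigma_q^{-1/2}(\mu-\mu_q),\ \ \Sigma_q^{-1/2}\Sigma\Sigma_q^{-1/2}-I\Big).$$
We regard this pair of a vector and a symmetric matrix as one Euclidean vector.

We use the following result of Arbas et al. (2023), which builds on Devroye et al. (2018): *$\mathrm{TV}(f,q)$ lies between two positive absolute constant multiples of $\min\{1,|\tau_q(f)|\}$.*

Given two outputs $y,y'$, whiten them as $z=\Sigma_q^{-1/2}(y-\mu_q)$ and $z'=\Sigma_q^{-1/2}(y'-\mu_q)$, and set
$$Z=\big(1,\ z,\ \tfrac12(z-z')(z-z')^\top-I\big).$$

**Lemma 3.** *There are absolute constants $C_0\ge1$ and $\gamma\in(0,1/120]$ such that:*

*(i) If $\mathrm{TV}(f,q)\le10\gamma$, then $|\tau_q(f)|\le1/12$.*

*(ii) If $|\tau_q(f)|,|\tau_q(f')|\le1/2$, then $\mathrm{TV}(f,f')$ is within a factor $C_0$ of $|\tau_q(f)-\tau_q(f')|$.*

*(iii) If $|\tau_q(f)|\le1/2$, then under $f^{\otimes2}$ we have $\mathbb EZ=(1,\tau_q(f))$ and $\mathbb EZZ^\top\preceq9I$.*

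*Proof.* Part (i) is immediate from the cited result.

For (ii), note that $|\tau_f(f')|$ is affine invariant, so we may assume $q$ is standard. The covariance of $f$ then has spectrum in $[1/2,3/2]$. Hence $|\tau_f(f')|$ is within a factor 2 of $|\tau_q(f)-\tau_q(f')|\le1$, and the cited result applies.

For (iii), the mean is a direct calculation. The standard deviation of $u^\top z$ is at most $\sqrt{3/2}\,|u|$. For symmetric $U$, that of $\frac12(z-z')^\top U(z-z')$ is at most $\sqrt{9/2}\,|U|$. A unit linear functional of $Z$ thus has variance at most 6 and squared mean at most $5/4$. ∎

For two candidates let $S_{qq'}=\{y:q(y)>q'(y)\}$, so that $q(S_{qq'})-q'(S_{qq'})=\mathrm{TV}(q,q')$. If $\mathrm{TV}(f,q')\le s$, the triangle inequality gives
$$q(S_{qq'})-f(S_{qq'})\ge\mathrm{TV}(f,q)-2s. \tag{8}$$

**Lemma 4 (Filters).** *Let $s>0$ be a constant, $\mathcal L$ an $s$-cover of size poly, and $\eta=1/\mathrm{poly}$. Each $q\in\mathcal L$ has an efficiently computable $\{0,1\}$-valued function $\chi_q$ of $O(\log N)$ outputs such that*
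$$\mathbb E_i\chi_q\ge1-\eta\ \text{ if }\mathrm{TV}(f_i,q)\le s,\qquad \mathbb E_i\chi_q\le\eta\ \text{ if }\mathrm{TV}(f_i,q)>5s.$$

*Proof.* Given $r$ outputs, simulate $r$ draws from $q$. Accept if, for every $q'\in\mathcal L$, the frequencies of $S_{qq'}$ in the two samples differ by at most $2s$. All these differences are within $s$ of their expectations, except with probability $2|\mathcal L|e^{-rs^2/2}$. This is at most $\eta$ for some $r=O(\log N)$. In the first case all the expectations have absolute value at most $s$. In the second, one of them exceeds $3s$ in absolute value, by (8). ∎

For the next two lemmas, fix a $\gamma$-cover of size poly, a member $q$, and its filter with $s=\gamma$. Let $I_q=\{i:\mathrm{TV}(f_i,q)\le5\gamma\}$. For $i\in I_q$ put
$$w_i=\pi_i\mathbb E_i\chi_q,\qquad \tau_i=\tau_q(f_i),\qquad v_i=(1,\tau_i),$$
and let $M_j=\sum_{i\in I_q}w_iv_i^{\otimes j}$. We have $|\tau_i|\le1/12$ and $\sum_iw_i\le1$.

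Let $Z_1,\dots,Z_j$ be formed from disjoint pairs of frozen outputs, separate from those used by $\chi_q$. For a unit tensor $U$ of order $j$, define
$$h_U=\chi_q\cdot\operatorname{clip}_B\langle U,Z_1\otimes\dots\otimes Z_j\rangle,$$
where $\operatorname{clip}_B$ truncates to $[-B,B]$. For $i\in I_q$, Lemma 3(iii) bounds the second moment of the inner product by $9^j$. Consequently
$$
\begin{aligned}
\big|\mathbb E_ih_U-(\mathbb E_i\chi_q)\langle U,v_i^{\otimes j}\rangle\big|&\le9^j/B&&(i\in I_q),\\
|\mathbb E_ih_U|&\le\eta B&&(i\notin I_q).
\end{aligned} \tag{9}
$$

Suppose $j=O(\log N)$ and $U$ can be evaluated efficiently on product tensors. Then one query estimates $\langle U,M_j\rangle$ to any prescribed accuracy $1/\mathrm{poly}$. We always choose the accuracy first, then $B$, and then $\eta$. The accuracies needed below do not depend on the filter, so one filter serves for all queries about $q$.

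**Lemma 5 (Compression).** *Let $J=O(\log N)$ and $\zeta=1/\mathrm{poly}$. In poly time we can construct linear maps $P_1,\dots,P_J$, each with at most $N$ orthonormal rows and efficiently applicable to product tensors, such that*
$$\sum_{i\in I_q}w_i\,\big|(I-P_j^\top P_j)v_i^{\otimes j}\big|^2\le\zeta^2. \tag{10}$$
*We can also compute vectors $\hat m_j$ such that $\hat M_j=P_j^\top\hat m_j$ satisfies $|\hat M_j-M_j|\le2\zeta$.*

*Proof.* Start with $P_0=1$. Given $P_{j-1}$, let
$$x_i=(P_{j-1}\otimes I)v_i^{\otimes j},\qquad H=\sum_iw_ix_ix_i^\top.$$
The matrix $H$ has polynomial size and rank at most $N$. Each entry equals $\langle U,M_{2j}\rangle$, where $U$ is the tensor product of two rows of $P_{j-1}\otimes I$. Queries therefore give a symmetric $\hat H$ within any prescribed $\xi=1/\mathrm{poly}$ of $H$ in operator norm.

Let the rows of $O$ be the top $N$ eigenvectors of $\hat H$, or all of them if there are fewer. Set $P_j=O(P_{j-1}\otimes I)$. This recursion also evaluates $P_j$ on product tensors.

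By Weyl's inequality, the discarded eigenvalues are at most $\xi$. The compression of $H$ to the discarded subspace thus has norm at most $2\xi$, and so has trace at most $2N\xi$. Write $e_j$ for the left side of (10). Pythagoras' theorem and $|v_i|^2\le2$ give
$$e_j\le2e_{j-1}+2N\xi,\qquad e_0=0.$$
Since $2^J$ is poly, a small enough $\xi$ proves (10).

Finally, estimate $P_jM_j$ to accuracy $\zeta$ and call the result $\hat m_j$. By Cauchy–Schwarz, (10) implies $|(I-P_j^\top P_j)M_j|\le\zeta$, which gives the last claim. ∎

We shall use the following inequality twice. If $U$ is a tensor of order $k$ and $\langle U,x^{\otimes k}\rangle=\sum_\alpha a_\alpha x^\alpha$, then
$$\sum_\alpha\alpha!\,|a_\alpha|^2\le k!\,|U|^2. \tag{11}$$
It follows from Cauchy–Schwarz, since $a_\alpha$ is a sum of $k!/\alpha!$ entries of $U$.

**Lemma 6 (Random reweighting).** *For every constant $\beta\in(0,1)$, we can compute in poly time a list containing a vector within $3\beta$ of $\tau_i$ for every $i\in I_q$ with $w_i\ge a_0/2$.*

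*Proof.* Choose $\lambda^2=O(\log N)$ so that $Ne^{-\lambda^2\beta^2/32}\le1/4$ and $e^{-\lambda^2\beta^2/4}\le\beta a_0/2$. For a standard Gaussian vector $x$, define
$$\rho_i(x)=e^{\lambda x\cdot\tau_i-\lambda^2|\tau_i|^2/2},\qquad V(x)=\sum_{i\in I_q}w_i\rho_i(x)v_i=(V_0(x),V'(x)).$$

*The ratio $V'/V_0$ is often close to $\tau_i$.* Fix $i$ with $w_i\ge a_0/2$. Let $\mathcal G$ be the event that $\rho_i\ge1$ and that $\rho_l\le e^{-\lambda^2\beta^2/4}\rho_i$ whenever $|\tau_l-\tau_i|\ge\beta$.

Under the law tilted by $\rho_i$, we have $x=\lambda\tau_i+x_0$ with $x_0$ standard Gaussian. Then $\rho_i\ge1$ with probability at least $1/2$, and
$$\ln(\rho_l/\rho_i)=\lambda x_0\cdot(\tau_l-\tau_i)-\lambda^2|\tau_l-\tau_i|^2/2.$$
Each of the other conditions in $\mathcal G$ thus fails with probability at most $e^{-\lambda^2\beta^2/32}$. So $\mathcal G$ has tilted probability at least $1/4$. Since $\mathbb E\rho_i^2\le e^{\lambda^2}$, Cauchy–Schwarz gives $P(\mathcal G)\ge e^{-\lambda^2}/16$ under the original law.

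On $\mathcal G$ we have $V_0\ge a_0/2$. The ratio $V'/V_0$ is a convex combination of the $\tau_l$, in which those at distance at least $\beta$ from $\tau_i$ have total weight at most $\beta$. It is therefore within $2\beta$ of $\tau_i$.

*The function $V$ can be approximated.* Let $x'$ be an independent copy of $x$, and put $u=(0,x+\sqrt{-1}\,x')$. Then
$$V(x)=\mathbb E_{x'}\sum_{j\ge0}\frac{\lambda^j}{j!}M_{j+1}[u^{\otimes j}],$$
where the brackets contract the first $j$ indices.

Distinct monomials in $x+\sqrt{-1}\,x'$ are orthogonal, and the one with exponent $\alpha$ of degree $j$ has second moment $2^j\alpha!$. By (11), $\mathbb E|M[u^{\otimes j}]|^2\le2^jj!\,|M|^2$ for every tensor $M$ of order $j+1$. Also $|M_{j+1}|\le2^{j+1}$, and $b^j/\sqrt{j!}\le e^{b^2/2}$ for $b\ge0$. Hence the $j$th term of the series has $L^2$ norm at most $2^{1-j}e^{18\lambda^2}$.

Keep the terms with $j<J$, replace $M_{j+1}$ by $\hat M_{j+1}$, average over $m$ copies of $x'$, and take the real part. The resulting $\hat V$ satisfies
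$$\big(\mathbb E|\hat V-V|^2\big)^{1/2}\le4e^{18\lambda^2}\big(2^{-J}+\zeta+m^{-1/2}\big).$$
With suitable $J=O(\log N)$, $\zeta=1/\mathrm{poly}$ and $m=\mathrm{poly}$, Markov's inequality gives
$$P\big(|\hat V-V|>\beta a_0/8\big)\le e^{-\lambda^2}/32.$$
With probability at least $e^{-\lambda^2}/32$, the vector $\hat V'/\hat V_0$ is then within $3\beta$ of $\tau_i$. Polynomially many independent trials produce the list. ∎

The last lemma shows that tensors of logarithmic order capture every bounded test near $q$.

**Lemma 7 (Expansion).** *Let $q$ be a Gaussian and $h$ a function of $r$ outputs with $|h|\le1$. There are tensors $U_j$ with $|U_j|\le2^r6^j$ such that, for every Gaussian $f$ with $|\tau_q(f)|\le1/12$,*
$$\int h\,f^{\otimes r}=\sum_{j\ge0}\langle U_j,\tau_q(f)^{\otimes j}\rangle.$$

*Proof.* Assume $q$ is standard. Write $\tau=(\mu,S)$, so that $f=\mathcal N(\mu,I+S)$, and put $a_\tau(x)=\mu\cdot x+x^\top Sx/2$. Let $\mathrm{He}$ be the linear map sending $x^\alpha$ to the Hermite polynomial $\mathrm{He}_\alpha$. These polynomials form an orthogonal basis of $L^2(q)$, with squared norms $\alpha!$.

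Define linear maps into $L^2(q)$ by
$$T_j(\tau^{(1)}\otimes\dots\otimes\tau^{(j)})=\mathrm{He}\big[a_{\tau^{(1)}}\cdots a_{\tau^{(j)}}\big]/j!.$$
The domain splits into $2^j$ orthogonal blocks, according to whether each factor is a vector or a matrix. Each block consists of tensors on $\mathbb R^d$ of one order $k\le2j$. By (11),
$$\|T_j\|_{\rm op}\le2^{j/2}\sqrt{(2j)!}\,/\,j!\le3^j.$$

Since $\|S\|_{\rm op}<1$, the ratio $f/q$ lies in $L^2(q)$. The generating function identity $\int e^{x\cdot z-|x|^2/2}f(z)\,dz=e^{a_\tau(x)}$ shows that its Hermite coefficients are the Taylor coefficients of $e^{a_\tau}$. Thus $f/q=\sum_jT_j\tau^{\otimes j}$, and the series converges absolutely in $L^2(q)$.

Take the $r$th tensor power. Its term of degree $j$ is a sum of at most $2^{j+r}$ operators $T_{j_1}\otimes\dots\otimes T_{j_r}$, each of norm at most $3^j$, applied to $\tau^{\otimes j}$. Pairing with $h$, whose norm in $L^2(q^{\otimes r})$ is at most one, defines $U_j$. ∎

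### 6.4 Proof of Theorem 2: Gaussian outputs

We may take $R=e^N$.

**Step 1: A cover.** We first show how to turn a $\gamma$-cover with at most $n$ members into a $\gamma/2$-cover with at most $n$ members.

Put $s=\gamma/40$ and $\beta=s/(3C_0)$. Apply Lemma 6 at every member $q$. Discard vectors of norm above $1/2$, and convert the rest to Gaussians through $\tau_q^{-1}$. Every $f_i$ is within $\gamma$ of some $q$, and there $w_i\ge a_0/2$. By Lemma 3(ii), we obtain an $s$-cover of size poly.

Build the filters of this new cover, with parameter $s$ and $\eta\le a_0/8$. Query each to accuracy $a_0/8$, and keep the candidates whose answer is at least $a_0/2$. By Lemma 4, every candidate within $s$ of some $f_i$ is kept, and every kept candidate is within $5s$ of some $f_i$.

Estimate the pairwise total variation distances of the kept candidates to accuracy $s$, by simulating the probabilities of the sets $S_{qq'}$. Select a maximal subset whose estimated distances all exceed $11s$. No two selected candidates are within $5s$ of the same $f_i$, so at most $n$ are selected. By maximality they form a $13s$-cover, and $13s\le\gamma/2$.

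Now let $f_i^b=\mathcal N(\mu_i,\Sigma_i+bI)$. Queries for these outputs are simulated by adding independent noise to each argument. Put $\theta=\gamma/(2C_0\sqrt d)$. Lemma 3(ii) gives three facts.

- For a suitable $b=O(R\sqrt d)$, the single Gaussian $\mathcal N(0,bI)$ is a $\gamma$-cover of the $f_i^b$. Indeed, their squared local norms are at most $R/b+dR^2/b^2$.
- Replacing $b$ by $(1-\theta)b$ moves each $f_i^b$ by at most $\theta\sqrt d$ in its own local coordinates, and hence by at most $\gamma/2$ in total variation.
- Once $b\le\theta/R$, the same bound holds for replacing $b$ by $0$.

Alternate between improving the cover and lowering $b$. After $O(\sqrt d\,\ln(Rd))=\mathrm{poly}$ rounds, we have a $\gamma$-cover $\mathcal L$ of the true outputs with $|\mathcal L|\le n$.

**Step 2: Well-conditioned features.** Put $J=\lceil\log_2(4N^2)\rceil$ and $\alpha_0=1/(8N6^J)$. For each $q\in\mathcal L$, compute $P_J$ by Lemma 5 with $\zeta=\alpha_0/(4N)$. Let $\varphi$ consist of the functions $h_U$, for all $q$ and all rows $U$ of the corresponding $P_J$. We claim that
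$$|\Phi c|\ge\alpha_0/2\qquad\text{whenever }\|c\|_\infty=1. \tag{12}$$

Choose $i$ with $|c_i|=1$, and $q\in\mathcal L$ within $\gamma$ of $f_i$. For $l\in I_q$ put $c_l'=c_l\mathbb E_l\chi_q$, so that $|c'_i|\ge1/2$. Let $r$ attain the minimum in (4), so that $\sigma_r\ge2^r/N$. Taking $h$ to be the sign of $\sum_{l\in I_q}c'_lf_l^{\otimes r}$ gives
$$\sum_{l\in I_q}c'_l\,\mathbb E_lh\ge\frac{2^r}{2N}.$$

Apply Lemma 7 to $h$. For each $l$, the terms of degree above $J$ total at most $2^{r-J}$. Since $v_l=(1,\tau_l)$, the remaining terms equal $\langle U^*,v_l^{\otimes J}\rangle$ for a single tensor $U^*$ with $|U^*|\le2^{r+1}6^J$. Hence
$$\Big|\sum_{l\in I_q}c'_lv_l^{\otimes J}\Big|\ge\frac{2^r/(2N)-N2^{r-J}}{2^{r+1}6^J}\ge\alpha_0.$$

We have $|c_l'|\le w_l/a_0\le Nw_l$. By (10) and Cauchy–Schwarz, applying $P_J$ reduces this norm by at most $N\zeta=\alpha_0/4$. By (9), the projected vector differs from the $q$-block of $\Phi c$ by at most $N^{3/2}(9^J/B+\eta B)$. We choose $B$, and then $\eta$, to make this at most $\alpha_0/4$. This proves (12).

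**Step 3: Diagonalization.** By (12), $\sigma_{\min}(\Phi)\ge\alpha_0/(2\sqrt N)$. Apply Theorem 1 accurately enough that $\sigma_{\min}(\Phi_\pm)\ge\alpha_0/(4\sqrt N)$. The statistics $\varphi_t^\pm$ are bounded by poly, involve $O(\log N)$ outputs, and do not depend on $\epsilon$.

The matrix $W_0$ has rank $n$. Its $n$th singular value is at least the known number $s_0=\alpha_0^2/(16N^2)$. Estimate $W_0$ to within $s_0/4$ in operator norm. Exactly $n$ singular values of the estimate exceed $s_0/2$, which determines $n$.

Project $\varphi^+$ and $\varphi^-$ onto the corresponding left and right singular vectors, and keep the same notation. Now $W_0$ is $n\times n$, with $\sigma_{\min}(W_0)\ge s_0/2$. By (7), the matrices $\Phi_\pm$ and their inverses all have norm at most poly.

We next need functions of one output that tell the states apart. Let $\mathcal T$ consist of:

- the indicators of $S_{qq'}$, for $q,q'\in\mathcal L$;
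- the functions $\cos(u\cdot z)$ and $\sin(u\cdot z)$, where $z$ is the output whitened by some $q\in\mathcal L$, and $u$ is a standard basis vector or a sum of two distinct ones.

If $\tau_q(f)=(\mu,S)$ has norm at most $1/12$, then
$$\mathbb E_f\, e^{\sqrt{-1}\,u\cdot z}=\exp\big(\sqrt{-1}\,u\cdot\mu-u^\top(I+S)u/2\big) \tag{13}$$
has modulus at least $e^{-3/2}$ and argument in $[-1,1]$. Taking logarithms recovers $\tau_q(f)$. Small errors $\delta$ in these means cause an error $O(d\delta)$ in $\tau_q(f)$.

For any $i\ne l$, some $h\in\mathcal T$ has $|\mathbb E_ih-\mathbb E_lh|\ge1/\mathrm{poly}$. To prove this, take $q$ and $q'$ within $\gamma$ of $f_i$ and $f_l$ respectively. If $\mathrm{TV}(f_i,f_l)>5\gamma$, the indicator of $S_{qq'}$ has a gap above $\gamma$. Otherwise both states are within $6\gamma$ of $q$. With $r$ as in Step 2,
$$\mathrm{TV}(f_i,f_l)\ge\frac{\sigma_r}{2r}\ge\frac1N,$$
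so Lemma 3 and (13) give the gap.

Let $h^*$ be a combination of the functions in $\mathcal T$ with independent coefficients uniform on $[-1,1]$. If a pair of states has gap $\delta$ under one function, its gap under $h^*$ is below $\xi\delta$ with probability at most $\xi$. We may therefore assume that the numbers $\mathbb E_ih^*$ are pairwise at least $\delta_0=1/\mathrm{poly}$ apart.

By (7), $W[h^*]W_0^{-1}=\Phi_+D_{h^*}\Phi_+^{-1}$. Its spectral projectors are $\Theta_i=\Phi_+\mathbf e_i\mathbf e_i^\top\Phi_+^{-1}$, where $\mathbf e_i$ is the $i$th basis vector. Put $m_\pm=\mathbb E\varphi_t^\pm=\Phi_\pm\pi$. Then $m_-^\top W_0^{-1}=\mathbf 1^\top\Phi_+^{-1}$, and substitution gives
$$
\begin{aligned}
\mathbb E_ih&=\operatorname{tr}\big(\Theta_iW[h]W_0^{-1}\big),\\
\pi_j&=m_-^\top W_0^{-1}\Theta_jm_+,\\
\pi_jA_{ij}&=m_-^\top W_0^{-1}\Theta_iW_1W_0^{-1}\Theta_jm_+.
\end{aligned} \tag{14}
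$$

These formulas are stable. On the circle of radius $\delta_0/3$ about each eigenvalue, the resolvent of $W[h^*]W_0^{-1}$ has norm at most
$$3\|\Phi_+\|_{\rm op}\|\Phi_+^{-1}\|_{\rm op}/\delta_0=\mathrm{poly}.$$
A perturbation of sufficiently small norm $\delta\le1/\mathrm{poly}$ therefore leaves one eigenvalue in each circle. By the contour integral formula, it changes each projector by at most $\mathrm{poly}\cdot\delta$. All other factors in (14) have polynomial norm, and $\pi_j\ge1/N$.

It is thus enough to estimate $m_\pm$, $W_0$, $W_1$ and the $W[h]$, $h\in\mathcal T$, to accuracy $\epsilon/\mathrm{poly}$. By Lemma 1 this takes $\mathrm{poly}\cdot\epsilon^{-2}$ time and observations. We obtain $A$ and all the $\mathbb E_ih$, with a common labeling, to any prescribed accuracy $\epsilon/\mathrm{poly}$.

Finally, for each $i$ and $q\in\mathcal L$, estimate $\max_{q'}|q(S_{qq'})-f_i(S_{qq'})|$ to accuracy $\gamma$. Choose the $q$ with the smallest estimate. Some $q$ has true value at most $\gamma$, so the chosen one has true value at most $3\gamma$. By (8), it is within $5\gamma$ of $f_i$. Inverting (13) at this $q$ and applying Lemma 3(ii) gives $\mathrm{TV}(\hat f_i,f_i)\le\epsilon$. ∎

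### 6.5 Proof of Theorem 3: Outputs with bounded covariance

We repeat Step 1 with candidates that are points of $\mathbb R^d$. At scale $b\ge\Delta$, the distance $|\mu-\mu'|/b$ replaces total variation.

Let $\bar y$ be an average of $O(\Delta^{-2})$ frozen outputs, enough to make the covariance of $\bar y/b$ at most $(\gamma/80)^2I$. At a candidate $q$, use
$$\tau_i=(\mu_i-q)/b,\qquad Z=\big(1,(\bar y-q)/b\big).$$
The three assertions of Lemma 3 hold directly from these definitions.

We also need Lemma 4 for $s\in\{\gamma/40,\gamma\}$. For each other candidate $q'$, project $r$ independent copies of $(\bar y-q)/b$ onto the unit direction from $q$ to $q'$. Accept if all the medians have absolute value at most $2s$. By Chebyshev's and Hoeffding's inequalities, each median is within $s$ of the projected mean, except with probability $e^{-r/8}$. If $|\tau_i|\le s$, all projected means have absolute value at most $s$. If $|\tau_i|>5s$, the direction of a candidate covering $\mu_i$ has projected mean above $3s$. This gives Lemma 4.

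Lemmas 5 and 6 and the improvement of a cover use only Lemmas 3 and 4, together with distances between candidates, which are now explicit. A $\gamma/2$-cover at scale $b$ is a $\gamma$-cover at scale $b/2$. Start from the cover $\{0\}$ at $b=e^{N/2}/\gamma$, and halve $b$ until $b\in[\Delta,2\Delta)$.

At this scale, distinct means are more than $1/2>6\gamma$ apart. The cover therefore has exactly $n$ members, and each $I_q$ is a single state. Let $\varphi$ be the vector of filters. After relabeling, $\Phi$ is entrywise within $\eta$ of $I$, and Lemma 2 recovers $A$. Also $M_1=w_i(1,\tau_i)$ with $w_i\ge a_0/2$, so Lemma 5 recovers $\mu_i=q+b\tau_i$. ∎

### 6.6 Proof of Theorem 4: Necessity of the condition number

(a) Let $N=\lceil\max\{3,\Gamma,1/a_0,g_\psi,1/\epsilon\}\rceil$, and let $r\le\log_2\Gamma$ attain the minimum in (4). The functional $\sum_lc_lf_l^{\otimes r}\mapsto c_i$ has norm at most $1/\sigma_r\le\Gamma$ on a subspace of $L^1$. By the Hahn–Banach theorem, it is represented by a function $\varphi_i$ with $|\varphi_i|\le\Gamma$. Then $\Phi=I$, and Lemma 2 applies.

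(b) Take $r=\lceil\frac12\log_2\Gamma\rceil$, so that $\sigma_r\le2^r/\Gamma\le2\Gamma^{-1/2}$. Let $c$ attain $\sigma_r$. Integration gives $|\sum_ic_i|\le\sigma_r\le1$. Subtracting from $c$ the average of its entries therefore gives a vector $c'$ with
$$\sum_ic_i'=0,\qquad \tfrac12\le\|c'\|_\infty\le\tfrac32,\qquad \Big\|\sum_ic'_if_i^{\otimes r}\Big\|_1\le2\sigma_r.$$
Define
$$\pi_i^\pm=\frac{1\pm c_i'/3}n,\qquad A^\pm=pI+(1-p)\pi^\pm\mathbf 1^\top.$$
These chains satisfy the assumptions with $a_0=1/(2n)$, $G=1$ and $\psi=p$. Some entry of $A^+-A^-$ has absolute value at least $(1-p)/(3n)$.

Start each chain in stationarity. At every step it redraws its state from $\pi^\pm$ with probability $1-p$. Use the same redraw times for both chains. Given these times, the outputs form independent blocks, and a block of length $\ell$ has density $\sum_i\pi_i^\pm f_i^{\otimes\ell}$.

For $\ell\le r$, the two block laws are within $\sigma_r$ in total variation. A longer block occurs with probability at most $Tp^r$. The laws of the two observed sequences are therefore at distance at most
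$$T(\sigma_r+p^r)\le3T\,\Gamma^{-\frac12\log_2(1/p)}.$$
An estimator as in the statement distinguishes the chains with probability at least $2/3$, so this distance must be at least $1/3$. ∎

### 6.7 Proof of Theorem 5: Sharpness of the threshold

Index the states by $x\in\mathbb Z_n$ and identify $\mathbb R^2$ with $\mathbb C$. Let $\omega$ be the $n$th root of unity of smallest positive argument. Set
$$\mu_x=\rho\,\omega^x,\qquad\rho^2=\kappa n/12,\qquad f_x=\mathcal N(\mu_x,I_2).$$

**The condition number.** Let $\bar y\in\mathbb C$ be the average of $r$ draws from $f_x$. Then $\bar y-\mu_x$ is a circular complex Gaussian with second moment $2/r$. For $0\le k<n$, the statistic $u_k=(\bar y/\rho)^k$ thus has mean $\omega^{kx}$, and
$$\mathbb E_x|u_k|^2=\sum_{j=0}^k\binom kj^2j!\Big(\frac2{r\rho^2}\Big)^j\le e^{2k^2/(r\rho^2)}\le B:=e^{24n/(\kappa r)}.$$
Hence $h_x=n^{-1}\sum_{k<n}\omega^{-kx}u_k$ has mean 1 under state $x$ and mean 0 under every other state. Its second moment is at most $B$ under all of them.

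Let $\|c\|_\infty=|c_x|=1$ and $g=\sum_zc_zf_z^{\otimes r}$. By Cauchy–Schwarz,
$$1=\Big|\int h_xg\Big|^2\le\|g\|_1\int|h_x|^2|g|\le nB\,\|g\|_1.$$
So $\sigma_r\ge1/(nB)$. Taking $r=\lceil\sqrt n\rceil$ gives $\Gamma\le e^{O_p(\sqrt n)}$.

**The two chains.** Let $m=\lceil(1/2-\kappa)n\rceil$. The Fejér kernel
$$K(x)=\frac1{nm}\Big|\sum_{k=0}^{m-1}\omega^{kx}\Big|^2$$
is a probability distribution on $\mathbb Z_n$. It has $K(0)=m/n$ and contains only frequencies $|k|<m$. Define
$$A^{(0)}_{xz}=(1-\kappa)K(x-z)+\frac\kappa n,\qquad A^{(1)}_{xz}=A^{(0)}_{xz}+\frac\kappa{2n}(-1)^{x+z}.$$
Both matrices are doubly stochastic, and their diagonals are at least $(1-\kappa)(1/2-\kappa)\ge p$. All entries are at least $\kappa/(2n)$, so (1b) holds with $G=1$ and $\psi=1-\kappa/2$. Corresponding entries differ by $\kappa/(2n)$.

**The parity of the state is almost invisible.** Fix $z$ and put $\nu(x)=(-1)^xA^{(0)}_{xz}$, so that $\sum_x|\nu(x)|=1$. Let $k_0=n/2-m>\kappa n-1$.

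The function $\nu$ is a combination of the characters $\omega^{kx}$ with $k_0<k<n-k_0$. A polynomial of degree at most $k_0$ in the two coordinates of $\mu_x$ contains only frequencies of absolute value at most $k_0$. Therefore $\sum_x\nu(x)\mu_x^{\otimes j}=0$ for all $j\le k_0$.

Let $\phi$ be the standard Gaussian density on $\mathbb R^2$. Since $\int f_xf_{x'}/\phi=e^{\mu_x\cdot\mu_{x'}}$, Cauchy–Schwarz gives
$$
\Big\|\sum_x\nu(x)f_x\Big\|_1^2\le\sum_{j\ge0}\frac1{j!}\Big|\sum_x\nu(x)\mu_x^{\otimes j}\Big|^2\le\sum_{j>k_0}\Big(\frac{e\rho^2}j\Big)^j\le4^{1-\kappa n}. \tag{15}
$$

**Comparing the trajectories.** Start from the uniform distribution. Let $\mathcal P_t$ be the output density when the first $t$ transitions use $A^{(0)}$ and the rest use $A^{(1)}$.

Let $\alpha_t(x)$ be the joint density of $X_t=x$ and $y_0,\dots,y_t$ under $A^{(0)}$. With $\alpha_{-1}\equiv1/n$,
$$\alpha_t(x)=f_x(y_t)\sum_zA^{(0)}_{xz}\alpha_{t-1}(z).$$
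By (15), $\big\|\sum_x(-1)^x\alpha_t(x)\big\|_1\le2^{1-\kappa n}$.

Let $\beta_{t+1}(x')$ be the density of $y_{t+1},\dots,y_{T-1}$ given $X_{t+1}=x'$ under $A^{(1)}$. Then
$$\mathcal P_t-\mathcal P_{t+1}=\frac\kappa{2n}\Big(\sum_x(-1)^x\alpha_t(x)\Big)\Big(\sum_{x'}(-1)^{x'}\beta_{t+1}(x')\Big).$$
The last factor has $L^1$ norm at most $n$, so $\|\mathcal P_t-\mathcal P_{t+1}\|_1\le2^{-\kappa n}$.

Summing over $t$, the output laws of the two HMMs are within $T2^{-\kappa n}$ in total variation. An estimator as in the statement requires this distance to be at least $1/3$. ∎
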